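\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\an}{\bar{\alpha}}
\newcommand{\amax}{\alpha^{\mathrm{max}}}

\title{\LARGE \bf A Short Convergence Proof for\\
Averaged Iteration with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Averaged iteration of a nonexpansive mapping underlies many first-order
optimization methods. Giselsson, F{\"a}lt, and Boyd showed that its
fixed-point residual still converges when a line search is added. Their proof
treats mappings with and without fixed points separately, and reduces each
case to a classical theorem. We give one short proof that covers both cases
and uses neither theorem. It compares a lower and an upper bound on the speed
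of the iterates, using only the triangle inequality and the parallelogram law.
In particular, it avoids Pazy's convexity theorem, on which the shortest
earlier proof known to us depends.
\end{abstract}

\section{Introduction}

Splitting methods for convex optimization, among them Douglas-Rachford
splitting and ADMM, share a common form. Each one repeats the update
\begin{align}
x^{k+1}=Tx^k,\qquad T=(1-\an)I+\an S,
\label{eq:basic}
\end{align}
where $\an\in(0,1)$ and $S:\reals^n\to\reals^n$ is nonexpansive, i.e.,
$\|Sx-Sy\|\leq\|x-y\|$ for all $x,y$. (The norm is Euclidean throughout.) By
the triangle inequality, $T$ is nonexpansive too. We denote the fixed-point
residual and the infimum of its norm by
\[
r(x)=Sx-x,\qquad c=\inf_x\|r(x)\|,
\]
so that $Tx=x+\an r(x)$.

Giselsson, F{\"a}lt, and Boyd \cite{GFB} allow a longer step along the
residual whenever this reduces the residual norm sufficiently. Their main
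result is that the residuals converge to zero if $S$ has a fixed point, and to
a vector of norm $c$ if $c>0$. The line search itself is easy to deal with:
unless the residuals tend to zero, it accepts only finitely many long steps.
The difficulty lies in the basic iteration \eqref{eq:basic}, for which
\cite{GFB} refers to the literature. When there is no fixed point, the iterates
have nothing to be compared with, and convergence of the residual norm does not
by itself prevent the residual from turning forever. The usual remedy is to
construct the limit in advance, from Pazy's theorem that the closure of the
range of $r$ is convex \cite{Pazy}.

In this paper we show directly that the residuals form a Cauchy sequence.
Suppose that their norms decrease to $\ell>0$. Consecutive steps are then
almost equal, so the iterates go to infinity with speed at least $\an\ell$.
Seen from far away, any two points $y$ and $z$ act like their midpoint, and
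nonexpansiveness limits the speed to $\an\|r(y)+r(z)\|/2$. Therefore
\begin{align}
\|r(y)+r(z)\|\geq 2\ell\qquad\text{for all }y,z.
\label{eq:mid}
\end{align}
With $y=z$ this identifies $\ell$ as $c$. With $y$ and $z$ two late iterates,
it forces their residuals to be close. This is the whole argument.

Section~\ref{sec:main} describes the method, states the results, and compares
the proof with earlier ones. Section~\ref{sec:var} lists variations to which
the same proof applies. The proofs, which use no outside results, are in
Appendix~\ref{app:proofs}.

\section{The line search method}
\label{sec:main}

\subsection{Line search test}

The method of \cite{GFB} has two further parameters, $\epsilon\in(0,1)$ and
$\amax\geq\an$. Starting from any $x^0$, it computes
\begin{align}
\label{eq:first} r^k&:=Sx^k-x^k\\
\bar x^k&:=x^k+\an r^k\\
\bar r^k&:=S\bar x^k-\bar x^k\\
\label{eq:last} x^{k+1}&:=x^k+\alpha_k r^k.
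\end{align}
A \emph{nominal step}, $\alpha_k=\an$, is always permitted, and gives
$x^{k+1}=Tx^k$ and $r^{k+1}=\bar r^k$. A \emph{long step},
$\alpha_k\in(\an,\amax]$, is permitted only if
\begin{align}
\|r^{k+1}\|\leq(1-\epsilon)\|\bar r^k\|.
\label{eq:test}
\end{align}
For both kinds of step, $\|r^{k+1}\|\leq\|\bar r^k\|$. Nothing else is assumed
about the choice of $\alpha_k$.

\subsection{Convergence analysis}

We state the three convergence theorems of \cite{GFB} as one.

\begin{thm}
\label{thm:main}
For every nonexpansive $S:\reals^n\to\reals^n$ and every $\an\in(0,1)$, the
iteration \eqref{eq:first}--\eqref{eq:last} satisfies
\[
r^k\to d\qquad\text{and}\qquad x^{k+1}-x^k\to\an d
\]
as $k\to\infty$, for a vector $d$ with $\|d\|=c$.
\end{thm}

In particular $\|r^k\|$ converges, which is \cite[Theorem~1]{GFB}. If $S$ has a
fixed point, then $d=0$, which is \cite[Theorem~2]{GFB}. The case $c>0$ is
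\cite[Theorem~3]{GFB}. The remaining case, where $c=0$ but there is no fixed
point, is covered as well.

The two rate bounds \cite[Theorems~4 and~5]{GFB} follow from the first few
lines of the same proof.

\begin{thm}
\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, for every $N\geq0$,
\[
(N+1)\min_{0\leq k\leq N}\|\bar r^k-r^k\|^2
\leq\sum_{k=0}^N\|\bar r^k-r^k\|^2
\leq\frac{\an}{1-\an}\|r^0\|^2.
\]
If moreover $\|Sx-Sy\|\leq\delta\|x-y\|$ for all $x,y$, where
$\delta\in[0,1)$, then
\[
\|r^{k+1}\|\leq(1-\an+\an\delta)\|r^k\|\qquad\text{for all }k.
\]
\end{thm}

Together, the two statements contain all five theorems of \cite{GFB}.

\paragraph{Earlier proofs.}
When a fixed point exists, \cite{GFB} invokes the Krasnosel'ski\u{\i}-Mann
theorem \cite[Theorem~5.14]{BC}. When $c>0$, it invokes an extension to
averaged mappings of \cite[Proposition~4.5]{BM}. As stated in the arXiv version
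of \cite{BM}, that proposition assumes that the infimum $c$ is attained. This
can fail, e.g., for $Sx=x+1+\min\{1,e^{-x}\}$ on $\reals$. The full statement
then rests on the more general results of Bruck and Reich \cite{BR} and Baillon,
Bruck, and Reich \cite{BBR}, to which \cite{GFB} also refers.

The shortest earlier proof we know for the basic iteration without this
assumption is due to Liu, Ryu, and Yin \cite[Theorem~3]{LRY}, who write it for
$\an=\tfrac12$. They quote Pazy's convexity theorem and define the limit by
projecting the origin onto the closure of the range of $I-T$. They then start a
second orbit at a point with nearly minimal residual, control it by the
projection inequality, and compare the two orbits by a telescoping sum. To be
self-contained, this route must also prove the convexity theorem. That is
normally done by solving a family of regularized equations, using Minty's or
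Banach's theorem, and passing to a limit. The approach of Kohlberg and Neyman
\cite{KN} also goes through fixed points of auxiliary contractions.

Our proof has no convexity theorem, projection, auxiliary fixed point, second
orbit, or compactness argument. The estimate \eqref{eq:two} below, together
with a one-line lower bound on the speed, replaces them all. If only mappings
with a fixed point are of interest, the textbook argument is about as short as
ours. The gain is that the general case now takes no more work.

\paragraph{Origin of the ingredients.}
The reduction to finitely many long steps is from \cite{GFB}.
Lemma~\ref{lem:step} is a form of the standard inequality for averaged mappings
and of \cite[Lemma~1]{GFB}; we derive it from the definitions. The lower bound
on the speed goes back to \cite{BBR}; see also \cite{RS} and
\cite[Theorem~4.1]{GW}, where comparing it with the displacement of a single
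point gives $\ell=c$. The closing use of the parallelogram law is the one
familiar from the projection theorem. Arguing from the orbit alone is in the
spirit of Djafari Rouhani's work on nonexpansive sequences \cite{DR}, and
viewing the space from a distant iterate is in the spirit of Karlsson's use of
horofunctions \cite{Karlsson}. The inequality \eqref{eq:mid} is itself a
consequence of \cite{BBR,Pazy}. Our contribution is its direct derivation, by
comparing the orbit with two points at once, which we have not seen elsewhere.

\section{Line search variations}
\label{sec:var}

The proofs use few features of the method, so they apply unchanged in the
following settings.

\paragraph{Other candidate points.}
As in \cite[Section~5]{GFB}, a long step may go to any point $x^{k+1}$ that
passes the test \eqref{eq:test}. The form of a long step is used only to get
$x^{k+1}-x^k\to0$ when $c=0$. Every other conclusion of
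Theorems~\ref{thm:main} and~\ref{thm:rates} remains valid.

\paragraph{Other spaces and domains.}
Both theorems hold in any real Hilbert space, with convergence in norm. The
mapping $S$ may also be defined on an arbitrary subset that contains all $x^k$
and $\bar x^k$, with $c$ the infimum over that subset. The subset need not be
closed or convex, since $S$ is never evaluated at a limit or at a midpoint.

\appendix

\section{Proofs of the results in Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the effect of a single step.

\begin{lem}
\label{lem:step}
For all $k$,
\[
\tfrac{1-\an}{\an}\|\bar r^k-r^k\|^2
\leq\|r^k\|^2-\|\bar r^k\|^2
\leq\|r^k\|^2-\|r^{k+1}\|^2.
\]
\end{lem}

\begin{pf}
Since $\bar x^k-x^k=\an r^k$, we have $S\bar x^k-Sx^k=\bar r^k-(1-\an)r^k$. So
nonexpansiveness of $S$ gives
\begin{align}
\|\bar r^k-(1-\an)r^k\|\leq\an\|r^k\|.
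\label{eq:step}
\end{align}
Squaring and rearranging gives
$(1-\an)\|\bar r^k-r^k\|^2\leq\an(\|r^k\|^2-\|\bar r^k\|^2)$, which is the
first inequality. The second holds because $\|r^{k+1}\|\leq\|\bar r^k\|$.
\end{pf}

By the lemma, $\|r^{k+1}\|\leq\|\bar r^k\|\leq\|r^k\|$. Hence $\|r^k\|$
decreases to a limit $\ell\geq c$, and by the lemma again,
$\bar r^k-r^k\to0$. If $\ell=0$, the theorem holds with $d=0$, since then $c=0$
and $\|x^{k+1}-x^k\|\leq\amax\|r^k\|\to0$.

So let $\ell>0$. By \eqref{eq:test}, a long step gives
$\|r^{k+1}\|\leq(1-\epsilon)\|r^k\|$, so there are only finitely many of them.
After discarding finitely many iterates, we have $x^{k+1}=Tx^k=x^k+\an r^k$ for
all $k$, and $r^{k+1}-r^k=\bar r^k-r^k\to0$.

\paragraph{Lower bound on the speed.}
Fix $m\geq1$. Since $T$ is nonexpansive, for every $k$,
\[
\|x^m-x^0\|\geq\|x^{k+m}-x^k\|=\an\|r^k+\cdots+r^{k+m-1}\|.
\]
As $k\to\infty$, the sum on the right differs from $mr^k$ by a vector that
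tends to zero. Therefore
\begin{align}
\|x^m-x^0\|\geq m\an\ell\qquad\text{for all }m.
\label{eq:lower}
\end{align}

\paragraph{Upper bound on the speed.}
Fix any two points $y$ and $z$. Let $p=\frac12(y+z)$ and
$w=\frac12(r(y)+r(z))$, so that $p+\an w=\frac12(Ty+Tz)$, and let
$D_k=\|x^k-p\|$. We use, in turn, convexity of the squared norm,
nonexpansiveness of $T$, and the parallelogram law:
\begin{align}
\nonumber
\|x^{k+1}-p-\an w\|^2
&\leq\tfrac12\|Tx^k-Ty\|^2+\tfrac12\|Tx^k-Tz\|^2\\
\label{eq:two}
&\leq\tfrac12\|x^k-y\|^2+\tfrac12\|x^k-z\|^2
=D_k^2+\|y-p\|^2.
\end{align}
By the triangle inequality,
\[
D_{k+1}-D_k\leq\an\|w\|+\Big(\sqrt{D_k^2+\|y-p\|^2}-D_k\Big).
\]
By \eqref{eq:lower}, $D_k\geq k\an\ell-D_0\to\infty$, so the term in
parentheses tends to zero. Summing over $k=0,\ldots,m-1$ gives
\[
m\an\ell-2D_0\leq D_m-D_0\leq m\an\|w\|+o(m).
\]
Dividing by $m\an$ and letting $m\to\infty$, we get $\ell\leq\|w\|$. This is
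\eqref{eq:mid}.

\paragraph{Convergence.}
Taking $y=z$ in \eqref{eq:mid} gives $c\geq\ell$, so $\ell=c$. Taking $y=x^i$
and $z=x^j$ gives
\begin{align*}
\|r^i-r^j\|^2&=2\|r^i\|^2+2\|r^j\|^2-\|r^i+r^j\|^2\\
&\leq2\|r^i\|^2+2\|r^j\|^2-4\ell^2\to0
\end{align*}
as $i,j\to\infty$. So the residuals form a Cauchy sequence. Its limit $d$ has
norm $\ell=c$, and $x^{k+1}-x^k=\an r^k\to\an d$. \hfill$\Box$

\begin{rem}
The limit depends only on $S$. Indeed, $\|r(y)+d\|\geq2c$ for all $y$: this is
trivial if $c=0$, and otherwise follows from \eqref{eq:mid} with $z=x^k$ and
$k\to\infty$. By the parallelogram law,
$\|r(y)-d\|^2\leq2(\|r(y)\|^2-c^2)$. So $d$ is the unique point of least norm
in the closure of the range of $r$. In other words, $-\an d$ is the infimal
displacement vector of $T$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:rates}}

Adding the inequalities of Lemma~\ref{lem:step} for $k=0,\ldots,N$ gives the
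bound on the sum, and the sum is at least $N+1$ times its smallest term. If $S$
is $\delta$-contractive, the right side of \eqref{eq:step} improves to
$\delta\an\|r^k\|$. The triangle inequality then gives
\[
\|r^{k+1}\|\leq\|\bar r^k\|\leq(1-\an)\|r^k\|+\delta\an\|r^k\|,
\]
which is the second claim. \hfill$\Box$

\end{document}
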